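# Strong Convergence without Anchoring for Split Variational Inclusion Problems: A Geometric Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which convex constraint sets the anchor can be removed from the algorithm of Ezeora and Izuchukwu without losing strong convergence. The answer involves a local configuration of points and affine functions, which we call a ramp. Suppose that the monotone operators are, apart from a normal cone, balanced at a solution (as gradients of convex quadratics are), and that the strictly pseudocontractive mapping satisfies an error bound. We prove that the unanchored algorithm converges strongly if the product of the constraint sets has no ramp at that solution. Conversely, two copies of any set with a ramp, together with suitable compact linear operators, produce a sequence that does not converge strongly. For classes of closed convex sets that are closed under Cartesian products, this gives a necessary and sufficient condition, in Hilbert spaces of any dimension. As applications, every infinite-dimensional pointed closed convex cone yields a counterexample, and the algorithm converges strongly for all consistent split least squares problems with finitely many $L^p$-ball constraints exactly when $1<p<\infty$.

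*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09, 52A07, 90C25

*Keywords.* Split variational inclusion problem; strong convergence; strictly pseudocontractive mapping; convex set; split convex minimization problem.

## 1. Introduction

All Hilbert spaces in this paper are real. A mapping $S:H\to H$ is called *$\mu$-strictly pseudocontractive* [6], where $0\le\mu<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\mu\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in H.$$
Its fixed point set $F(S)$ is closed and convex. A mapping $f:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle fx-fy,x-y\rangle\ge\alpha\|fx-fy\|^2\quad\forall x,y\in H.$$
We write $G(M)$ for the graph of a monotone operator $M$, and $J_\lambda^M=(I+\lambda M)^{-1}$ for its resolvent. The metric projection and the normal cone of a closed convex set $C$ are denoted by $P_C$ and $N_C$.

The split feasibility problem of Censor and Elfving [10] asks for $x\in C$ with $Ax\in Q$. Byrne [9] treated it by the CQ algorithm
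$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$
This method was extended to variational inequalities by Censor, Gibali and Reich [11], to monotone inclusions by Moudafi [16], and to fixed point constraints by Tian and Jiang [18]. Their convergence theorems give weak convergence.

Ezeora and Izuchukwu [12] studied the problem of finding a point of
$$\Gamma=\{x\in C:\ 0\in fx+Mx,\ Ax\in F(S)\}.\tag{1}$$
Here $C\subset H_1$ is closed and convex, $A:H_1\to H_2$ is bounded and linear, $M$ is maximal monotone, $f$ is $\alpha$-inverse strongly monotone, and $S$ is $\mu$-strictly pseudocontractive. We have added the requirement $x\in C$, which is needed for $P_C$ to leave solutions fixed. Their method is built on the iteration
$$\begin{cases}y_n=P_C\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\\ x_{n+1}=J_\lambda^M(I-\lambda f)y_n,\quad n\ge1,\end{cases}\tag{2}$$
where, throughout this paper,
$$T=\gamma I+(1-\gamma)S,\quad \gamma\in[\mu,1),\quad 0<\gamma_-\le\gamma_n\le\gamma_+,\quad \gamma_+\|A\|^2<1,\quad 0<\lambda<2\alpha.$$
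To obtain strong convergence, they replace $x_n$ in the first line by $(1-\beta_n)x_n+\beta_nu$, with a fixed anchor $u$.

Some modification is needed in general. Algorithm (2) includes alternating projections, for which Hundal [14] found an orbit that converges only weakly (see also [19]). An earlier example for gradient flows is due to Baillon [1], and recent examples appear in [4, 8]. On the other hand, unmodified methods converge strongly for subspaces [13], under symmetry [2, 7], under compactness or regularity assumptions [3], and for certain conic problems [5]. To our knowledge, no condition on the sets has been shown to separate these two kinds of behaviour. We propose the following one.

For a convex set $Q$, a point $q\in Q$ and $R>0$, put $Q_R=\{y\in Q:\|y-q\|\le R\}$. A *slack function* is a continuous affine function that is nonnegative on $Q_R$.

**Definition 1.1.** The set $Q$ has a *ramp* at $q$ if there is $R>0$ such that, for every $N$, there are points $y_0,\dots,y_N\in Q_R$ and slack functions $a_0,\dots,a_N$ with
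$$a_i(q)\le1,\qquad |a_i(y_j)-(j-i)|\le1\quad(0\le i\le j\le N).\tag{3}$$

A set that is symmetric about $q$ has no ramp there, since $a_i(q)\le1$ forces $a_i\le2$ on $Q_R$. The exponential cone, which is the closure of $\{(u,v,w):u>0,\ w\ge ue^{-v/u}\}$, has a ramp at $0$. Indeed, take $y_j=s(1,j,e^{-j})$ and $a_i=(v-(i+1)u+e^iw)/s$ with $s>0$ small.

To isolate the role of the sets, we impose the following conditions on the operators.

**Definition 1.2.** (i) A monotone operator $M$ is *balanced* at $(x^*,g)\in G(M)$ if there is $\kappa$ such that
$$|\langle u-g,w-x^*\rangle|\le\kappa\big(\langle u-g,x-x^*\rangle+\langle v-g,w-x^*\rangle\big)\quad\forall (x,u),(w,v)\in G(M).$$

(ii) A mapping $S$ is *regular* if on each bounded set it satisfies $\operatorname{dist}(y,F(S))\le\kappa\|y-Sy\|$ for some $\kappa$.

**Remark 1.3.** Metric projections are regular. The gradient of a continuous convex quadratic function is balanced at every point of its graph, by the Cauchy–Schwarz inequality. If $h$ is proper, convex and even, then $\partial h$ is balanced at $(0,0)$, because
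$$\pm\langle u,w\rangle\le\langle u,x\rangle+h(w)-h(0)\le\langle u,x\rangle+\langle v,w\rangle.$$

Under these conditions we prove that (2) converges strongly in the absence of ramps (Theorem 3.2). No compactness, closed range or constraint qualification is assumed. We then show that every ramp produces a counterexample (Theorem 3.4). The two results characterize the product-closed classes of sets for which no anchor is needed (Theorem 3.5). Section 4 applies them to split convex minimization.

Definition 1.1 resembles the triangular arrays used by James [15] for superreflexivity. Our selection of iterates with small decrement is in the spirit of Sakai [17]. The idea of building a counterexample from successive rotations that almost preserve the norm comes from [1, 14].

## 2. Preliminaries

**Lemma 2.1.** [19, 20] *The mapping $T$ is nonexpansive, $F(T)=F(S)$, and $I-T$ is $\frac12$-inverse strongly monotone. Consequently, $I-tA^*(I-T)A$ is nonexpansive when $t\ge0$ and $t\|A\|^2\le1$.*

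**Lemma 2.2.** *If $Q$ has a ramp at $q$, then for every $N$ and $\delta\in(0,1)$ one can replace both bounds $1$ in (3) by $\delta$, and also require $\|y_j-q\|\le\delta$.*

*Proof.* Start from (3) with $NL$ in place of $N$. Keep the indices divisible by $L$ and divide the functions by $L$. Both bounds become $1/L$. Next put $s=\delta/(1+R)$, and replace $y_j$ by $q+s(y_j-q)$ and $a_i$ by $a_i/s$. Both bounds become $1/(sL)$, which is at most $\delta$ for large $L$. □

**Lemma 2.3.** *Let $K\subset\mathbb R^n_+$ be a closed convex cone with nonempty interior, and let $1\le N<n$. There are $z_0,\dots,z_N\in K$ and linear functionals $\ell_0,\dots,\ell_N$, nonnegative on $K$, such that $\ell_i(z_j)=j-i$ for $i\le j$.*

*Proof.* The set $P=\{z\in K:\|z\|_1=1\}$ is compact and convex, of dimension $n-1$. Interior and boundary will refer to its affine hull. Choose an interior point $z_N$ and a boundary point $z_0$. Let $\ell_0$ be nonnegative on $K$ with $\ell_0(z_0)=0$ and $\ell_0(z_N)=N$.

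Let $1\le k<N$. Suppose that $z_i,\ell_i$ have been chosen for $i<k$, with the required identities for $j<k$ and for $j=N$. The affine space
$$\{z\in\operatorname{aff}P:\ \ell_i(z)=k-i\text{ for all }i<k\}$$
contains a point of the open segment from $z_{k-1}$ to $z_N$. Its dimension is at least $n-1-k\ge1$, so it contains a boundary point $z_k$ of $P$. Choose $\ell_k$ nonnegative on $K$ with $\ell_k(z_k)=0$ and $\ell_k(z_N)=N-k$. At the end, put $\ell_N=0$. □

In the next lemma and in the proof of Proposition 3.1 we use the following convention. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Points, functions, indices and numbers may depend on a suppressed parameter $\iota\in\mathbb N$, and a relation holds if it holds for $\mathcal U$-almost all $\iota$. Objects independent of $\iota$ are called *fixed*.

We write $\operatorname{st}t$ for the $\mathcal U$-limit of $t$. We call $t$ *finite* if this limit is finite, and write $t=o(1)$ if it is zero. If a quantity is $o(1)$ for every $\iota$-dependent choice of a variable, then it is uniformly $o(1)$ in that variable, as one sees by choosing near-maximizers.

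**Lemma 2.4.** *Let $Q$, $q$ and $R$ be fixed. Suppose that, for arbitrarily large fixed $n$, there are slack functions $b_1,\dots,b_n$ and points $w_1,\dots,w_n\in Q_R$ such that $b_i(q)=o(1)$, all $b_i(w_j)$ are finite, and $\operatorname{st}\det(b_i(w_j))\ne0$. Then $Q$ has a ramp at $q$.*

*Proof.* Assume $q=0$. Given $N$, take such a system with $n>N$, and put $B=(b_1,\dots,b_n)$. The set
$$W=\{\operatorname{st}B(y):\ y\in Q_R,\ B(y)\text{ finite}\}\subset\mathbb R^n_+$$
is convex and contains $0$ and $n$ independent vectors. Apply Lemma 2.3 to the closed cone $K$ generated by $W$.

After a small perturbation, the $z_j$ are nonnegative multiples of points of $W$, we have $\ell_i\ge\varepsilon\|\cdot\|_1$ on $K$ for a fixed $\varepsilon>0$, and $|\ell_i(z_j)-(j-i)|\le\frac12$ for $i\le j$. Scaling the $z_j$ down and the $\ell_i$ up by the same factor, we may assume that $z_j=\operatorname{st}B(y_j)$ with $y_j\in Q_R$.

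Let $y\in Q_R$. If $\|B(y)\|_1\le1$, then $\operatorname{st}\ell_i(B(y))\ge0$. Otherwise, $\|B(ty)\|_1=1$ for some $t\in(0,1)$. In that case $\operatorname{st}\ell_i(B(ty))\ge\varepsilon$ and $\ell_i(B(0))=o(1)$, so $\ell_i(B(y))>0$ because $\ell_i\circ B$ is affine.

Hence $c_i:=\inf_{Q_R}\ell_i\circ B$ is $o(1)$. The functions $a_i=\ell_i\circ B-c_i$ and the points $y_j$ satisfy (3) for almost every $\iota$. □

## 3. Main Results

We begin with a convergence principle. Its proof shows that a nonconvergent sequence gives either slack matrices of arbitrarily large rank or an almost straight piece of trajectory. Each of these produces a ramp.

**Proposition 3.1.** *Let $Z$ be a convex subset of a Hilbert space that contains $0$ and has no ramp at $0$. Let $\{z_k\}\subset Z$ be bounded, and let $a_k$ be continuous affine functions that are nonnegative on $Z$. Let $\{x_k\}_{k\ge0}$ lie in a Hilbert space. Suppose that there are $e_k>0$ with $\sum e_k<\infty$ such that, for $1\le k\le j$,*
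$$a_k(0)\le e_k,\qquad\|x_k-x_{k-1}\|^2\le e_k,$$
$$\big|a_k(z_j)-\|x_{k-1}-x_j\|^2+\|x_k-x_j\|^2\big|\le e_k.$$
*Then $\{x_k\}$ converges strongly.*

*Proof.* Fix $R$ such that all $z_k$ lie in $Z_R$. For an interval of indices $J=[s,t]$, put
$$a_J=\sum_{s<k\le t}a_k,\qquad e(J)=\sum_{s<k\le t}e_k,\qquad\rho(J)=\max_{k\in J}\|x_k-x_s\|.$$
Summing the last hypothesis gives
$$\big|a_J(z_j)-\|x_s-x_j\|^2+\|x_t-x_j\|^2\big|\le e(J)\quad(j\ge t).\tag{4}$$
Suppose that $\{x_k\}$ is not a Cauchy sequence.

**Step 1: Choice of an interval.** A *frame* of fixed order $r\ge0$ consists of an interval $I$, slack functions $b_1,\dots,b_r$ and points $w_1,\dots,w_r\in Z_R$ with the following properties.

(a) $\rho(I)>0$, $e(I)/\rho(I)^2=o(1)$, and each $a_I(w_j)/\rho(I)^2$ is finite.

(b) $b_i(0)=o(1)$, and $b_i(w_j)$ and $b_i(z_k)$ are finite for all $i,j$ and all $k\in I$.

(c) For some fixed $K$, all $i$ and all $k,k'\in I$,
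$$|b_i(z_k)-b_i(z_{k'})|\le K\|x_k-x_{k'}\|/\rho(I)+o(1).$$

(d) The matrix $G=(b_i(w_j))$ satisfies $\operatorname{st}\det G\ne0$. This condition is void if $r=0$.

Since $\{x_k\}$ is not Cauchy and $\sum e_k<\infty$, a frame of order $0$ exists. By Lemma 2.4, the orders of frames are bounded. Choose a frame of maximal order $r$.

Divide the $x_k$ by $\rho(I)$, and divide the $a_k$ and $e_k$ by $\rho(I)^2$. Thus $\rho(I)=1$ and $e(I)=o(1)$. Put $B=(b_1,\dots,b_r)^{\mathsf T}$ and
$$\omega(J)=\sum_{j=1}^r a_J(w_j).$$
The function $\omega$ is nonnegative and additive over adjacent intervals, and $\omega(I)$ is finite.

**Step 2: A length estimate.** We claim that there is a fixed $K'$ such that
$$\|x_s-x_t\|^2\le K'\omega(J)\rho(J)+o(1)\quad\text{for every }J=[s,t]\subset I.\tag{5}$$

Take such a $J$ with $s<t$, and a fixed $\theta\in(0,1)$. On subintervals of $J$ define the additive weight
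$$W(J')=\omega(J')+a_{J'}(z_t)+e(J')/e(I).$$
By (4), $W(J)$ is finite.

Divide $J$ into intervals $J_l=[k_{l-1},k_l]$, $1\le l\le m$, as follows. Put $k_0=s$. Let $k_l$ be the first index in $(k_{l-1},t]$ for which $\rho(J_l)^2\ge\theta W(J_l)$, or let $k_l=t$ if there is none. Write $\rho_l=\rho(J_l)$ and $W_l=W(J_l)$. The last step in $J_l$ has squared length at most $e(I)W_l\le\theta W_l$. Therefore
$$\rho_l^2\le4\theta W_l\quad(l\le m),\qquad\rho_l^2\ge\theta W_l\quad(l<m).\tag{6}$$

Put $v_l=z_{k_{l+1}}$, where $k_{m+1}=t$ and $\rho_{m+1}=0$. By (4) and (6),
$$\sum_l a_{J_l}(v_l)\le\sum_l(\rho_l+\rho_{l+1})^2+e(J)\le16\theta W(J)+o(1).$$
Using (4) once more, we obtain
$$\|x_s-x_t\|^2\le\sum_l\Delta_l+16\theta W(J)+o(1),\qquad\Delta_l:=a_{J_l}(z_t)-a_{J_l}(v_l).\tag{7}$$

We have $\Delta_l=0$ for $l\ge m-1$. Also $\Delta_l\le W_l$, so the indices with $W_l<\theta W_{l+1}$ contribute at most $\theta W(J)$ to the sum.

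It remains to consider an index $l\le m-2$ with $\theta W_{l+1}\le W_l$. Put $b=a_{J_l}/W_l$, and let $w$ be either $z_t$ or $v_l$. We check that the interval $J_{l+1}$, the functions $b_1,\dots,b_r,b$ and the points $w_1,\dots,w_r,w$ satisfy (a), (b) and (c).

For (a), inequality (6) gives $W_{l+1}\le\rho_{l+1}^2/\theta$. Hence $e(J_{l+1})/\rho_{l+1}^2\le e(I)/\theta=o(1)$. The values of $a_{J_{l+1}}$ at $w_j$ and $z_t$ are at most $W_{l+1}$. Its value at $v_l$ is at most $\rho_{l+1}^2+e(J_{l+1})$.

For (b), we have $b(0)\le e(I)$, $b(w_j)\le1$ and $b(z_t)\le1$. By (6), both $\rho_l^2$ and $\rho_{l+1}^2$ are at most $4W_l$. So (4) gives $b(z_k)\le16+o(1)$ for $k\in J_{l+1}$. The values $b_i(w)$ are finite by (b) for the original frame.

For (c), inequality (4) gives, for $k,k'\in J_{l+1}$,
$$|b(z_k)-b(z_{k'})|\le\frac{2\rho_l}{W_l}\|x_k-x_{k'}\|+2e(I)\le\frac{8\|x_k-x_{k'}\|}{\rho_{l+1}}+o(1).$$
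The functions $b_i$ still satisfy (c), because $\rho_{l+1}\le2$.

By the maximality of $r$, the enlarged system must violate (d). Its determinant equals
$$\det G\cdot\big(b(w)-\beta G^{-1}B(w)\big),\qquad\beta=(b(w_1),\dots,b(w_r)).$$
Hence $b(w)=\beta G^{-1}B(w)+o(1)$ for both choices of $w$. The matrix $G^{-1}$ has finite entries, and $\|\beta\|_1=\omega(J_l)/W_l\le1$. Subtracting the two identities and using (c) for the original frame, we get
$$\Delta_l\le K'\omega(J_l)\rho(J)+o(1)W_l.$$
Here $K'$ depends only on $K$ and $\operatorname{st}G$. Since $l$ was an arbitrary $\iota$-dependent index of the remaining kind, the $o(1)$ is uniform in $l$.

Substitution in (7) gives
$$\|x_s-x_t\|^2\le K'\omega(J)\rho(J)+17\theta W(J)+o(1).$$
As $\theta$ is arbitrary and $W(J)$ does not depend on it, (5) follows.

**Step 3: Construction of a ramp.** Apply (5) to the initial part of $J$ that ends where $\rho(J)$ is attained. This yields
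$$\operatorname{st}\rho(J)\le K'\operatorname{st}\omega(J).\tag{8}$$

Consider polygons with a fixed number of vertices $x_k$, whose indices increase from the first index of $J$ to the last. Let $L(J)$ be the supremum of the $\mathcal U$-limits of their lengths. By (8) and the additivity of $\omega$, we have $1\le L(I)<\infty$.

Fix $N$ and $\eta>0$. Choose a polygon on $I$ whose limiting length exceeds $L(I)/(1+\eta)$. The values of $L$ on its edges add up to at most $L(I)$. Hence some edge $J=[s,t]$ satisfies
$$c:=\operatorname{st}\|x_s-x_t\|>0,\qquad L(J)\le(1+\eta)c.$$

Put $h=c/(N+1)$. For $-1\le j\le N$, let $n_j$ be the first index in $J$ with
$$\|x_{n_j}-x_s\|\ge\frac{j+1}{N+1}\|x_t-x_s\|.$$
All steps are $o(1)$, so $\operatorname{st}\|x_{n_j}-x_s\|=(j+1)h$. The triangle inequality and the polygon with indices $s,n_i,n_j,t$ give
$$(j-i)h\le\operatorname{st}\|x_{n_i}-x_{n_j}\|\le(j-i)h+\eta c\quad(i\le j).$$

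By (4), the slack functions $\tilde a_i=a_{[n_{i-1},n_i]}/(2h^2)$ therefore satisfy $\tilde a_i(0)=o(1)$ and
$$\operatorname{st}\tilde a_i(z_{n_j})=j-i+\tfrac12+O_N(\eta)\quad(0\le i\le j\le N).$$
For small $\eta$ and almost every $\iota$, this is (3). Since $N$ is arbitrary, $Z$ has a ramp at $0$, which is a contradiction. □

**Theorem 3.2.** *In problem (1), let $S$ be regular and let $M=M_0+N_D$, where $M_0$ is monotone and $D$ is closed and convex. Let $x^*\in\Gamma$, and write $fx^*+g+\nu=0$ with $g\in M_0x^*$ and $\nu\in N_Dx^*$. Assume that*

*(i) $f$ is balanced at $(x^*,fx^*)$ and $M_0$ is balanced at $(x^*,g)$;*

*(ii) $C\times D\times F(S)$ has no ramp at $(x^*,x^*,Ax^*)$.*

*Then, for every $x_1\in H_1$, the sequence generated by (2) converges strongly to a point of $\Gamma$.*

*Proof.* By translation, assume $x^*=0$. Put $r_n=(I-T)Ax_n$. By the definition of the resolvent,
$$y_n-\lambda fy_n-x_{n+1}=\lambda(g_n+\nu_n)$$
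for some $g_n\in M_0x_{n+1}$ and $\nu_n\in N_Dx_{n+1}$. Thus $x_n-x_{n+1}=u_n^1+u_n^2+u_n^3+u_n^4$, where
$$u_n^1=\gamma_nA^*r_n,\qquad u_n^2=x_n-u_n^1-y_n\in N_Cy_n,$$
$$u_n^3=\lambda(fy_n-f0),\qquad u_n^4=\lambda(g_n-g+\nu_n-\nu).$$

Put $\ell_n=\|x_n\|^2-\|x_{n+1}\|^2$. Subtract the four vectors from $x_n$ one after another, and use Lemma 2.1 and the inverse strong monotonicity of $f$. This gives
$$\begin{aligned}\ell_n\ge{}&2\gamma_n(1-\gamma_n\|A\|^2)\langle r_n,Ax_n\rangle+2\langle u_n^2,y_n\rangle+\|u_n^2\|^2+(2-\lambda/\alpha)\langle u_n^3,y_n\rangle\\&+2\lambda\langle g_n-g,x_{n+1}\rangle+2\lambda\langle\nu_n,x_{n+1}\rangle+2\lambda\langle-\nu,x_{n+1}\rangle+\|u_n^4\|^2.\end{aligned}\tag{9}$$
Every term on the right is nonnegative. Hence $\{x_n\}$ is bounded, $\sum\ell_n<\infty$, and each inner product in (9) is $O(\ell_n)$. Inverse strong monotonicity and the regularity of $S$ then give
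$$\|r_n\|^2+\sum_{i=1}^4\|u_n^i\|^2+\operatorname{dist}(Ax_n,F(S))^2=O(\ell_n).\tag{10}$$

Let $Z=C\times D\times F(S)$ and $z_n=(y_n,x_{n+1},P_{F(S)}Ax_n)$. This is a bounded sequence in $Z$. Define
$$b_n(x,x',y)=\langle u_n^2,y_n-x\rangle+\lambda\langle\nu_n,x_{n+1}-x'\rangle+\gamma_n\langle r_n,Ax_n-y\rangle.$$
Then $b_n\ge0$ on $Z$ and $b_n(0)=O(\ell_n)$. By (i) and (9), for all $n$ and $k$,
$$|\langle u_n^3,y_k\rangle|+|\langle g_n-g,x_{k+1}\rangle|+|\langle\nu,x_{k+1}\rangle|=O(\ell_n+\ell_k).$$
Consequently,
$$\begin{aligned}b_n(z_k)&=-\langle u_n^2+u_n^3,y_k\rangle-\langle u_n^4,x_{k+1}\rangle-\gamma_n\langle r_n,P_{F(S)}Ax_k\rangle+O(\ell_n+\ell_k)\\&=\langle x_{n+1}-x_n,x_k\rangle+O(\ell_n+\ell_k),\end{aligned}$$
where the second equality uses (10). Equivalently,
$$2b_n(z_k)=\|x_n-x_k\|^2-\|x_{n+1}-x_k\|^2+O(\ell_n+\ell_k),\tag{11}$$
with a constant independent of $n$ and $k$.

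For $k\ge0$, let $t_k$ minimize $\ell_n$ over $2^k\le n<2^{k+1}$, and let $\Lambda_k$ be the sum of the $\ell_n$ over this range. Then $\ell_{t_k}\le2^{-k}\Lambda_k$. For $k\ge1$ put
$$a_k=2\sum_{t_{k-1}\le n<t_k}b_n,\qquad e_k=2^{-k}+c\sum_{j\ge k-1}2^{k-j}\Lambda_j.$$
The $e_k$ are summable. If $c$ is large enough, then $a_k(0)\le e_k$, and summing (11) gives
$$\big|a_k(z_{t_j})-\|x_{t_{k-1}}-x_{t_j}\|^2+\|x_{t_k}-x_{t_j}\|^2\big|\le e_k\quad(j\ge k-1).$$
Since $a_k\ge0$ on $Z$, the case $j=k-1$ shows that $\|x_{t_k}-x_{t_{k-1}}\|^2\le e_k$.

By Proposition 3.1, $x_{t_k}$ converges strongly to some $\bar x$. By (10) and continuity, $\bar x\in C$, $A\bar x\in F(S)$ and $\bar x=J_\lambda^M(I-\lambda f)\bar x$. Thus $\bar x\in\Gamma$. Each step of (2) is nonexpansive and fixes $\bar x$, so the whole sequence converges to $\bar x$. □

For the converse, we first turn a ramp into a rotation through a right angle.

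**Lemma 3.3.** *Let $Q$ be a convex subset of a Hilbert space $E$ with a ramp at $0\in Q$, and let $N\ge2$. There is a Euclidean space $G$ with a basis of unit vectors $w_0,\dots,w_N$, satisfying $\langle w_j,w_0\rangle\ge0$ and $\langle w_N,w_0\rangle=0$, for which the following holds. There are linear maps $L:G\to E$ of arbitrarily small norm such that all $Lw_j\in Q$ and, for $0\le i<N$,*
$$x\in\operatorname{span}\{w_i,\dots,w_N\},\ \ \|x\|\le1,\ \ Lx\in Q\quad\Longrightarrow\quad\langle w_i-w_{i+1},x\rangle\le\frac{11}{N^2}.\tag{12}$$

*Proof.* Let $p_j=c_j(N-j,j)$ be unit vectors in $\mathbb R^2$, so that $1/N\le c_j\le\sqrt2/N$. Put $\sigma=N^{-2}$ and
$$w_j=\big(\sqrt{1-\sigma^2}\,p_j,\ \sigma\mathbf e_j\big)\in\mathbb R^2\times\mathbb R^{N+1},$$
where the $\mathbf e_j$ are the coordinate vectors. Let $G$ be the span of the $w_j$. Take $y_j,a_i$ from Lemma 2.2 with $\delta$ small, and define $Lw_j=c_jy_j\in Q$.

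If $x=\sum\xi_jw_j$ and $\|x\|\le1$, then $|\xi_j|\le1/\sigma$ and $\sum c_j|\xi_j|\le3/\sigma$. Hence $\|L\|\le3\delta/\sigma$, and we may assume $\|L\|\le R$. The vector $\pi=\sum\xi_jp_j$ has norm at most $2$.

Put $\tau_i=(-i,N-i)/N$. Then $\langle\tau_i,p_j\rangle=c_j(j-i)$ and $\|\tau_i\|^2\ge\frac12$. For $x$ as in (12),
$$0\le a_i(Lx)=a_i(0)+\sum_{j\ge i}\xi_jc_j\big(a_i(y_j)-a_i(0)\big)\le\langle\tau_i,\pi\rangle+7\delta/\sigma.$$
In the orthogonal basis $p_i,\tau_i$ we have $p_i-p_{i+1}=\kappa_ip_i-h_i\tau_i$, where
$$0<h_i=\frac{c_{i+1}}{\|\tau_i\|^2}\le\frac3N,\qquad0\le\kappa_i\le1-\langle p_i,p_{i+1}\rangle^2=\frac{c_{i+1}^2}{\|\tau_i\|^2}\le\frac4{N^2}.$$
Therefore
$$\langle w_i-w_{i+1},x\rangle=(1-\sigma^2)\langle p_i-p_{i+1},\pi\rangle+\sigma^2(\xi_i-\xi_{i+1})\le\frac8{N^2}+\frac{21\delta}{N\sigma}+2\sigma.$$
This gives (12) when $\delta\le N^{-3}/21$. □

**Theorem 3.4.** *Let $S$ be a strictly pseudocontractive mapping on a Hilbert space $E$, and suppose that $F(S)$ has a ramp at $q$. Fix $\gamma\in[\mu,1)$, $0<\gamma_-\le\gamma_+$ and $\lambda>0$. Then there exist*

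- *a Hilbert space $H_1$ and a closed affine subspace $C$, with $C=H_1$ if $q=0$,*
- *a compact linear operator $A:H_1\to E\times E$ with $\gamma_+\|A\|^2<1$,*
- *a compact, self-adjoint, positive semidefinite linear operator $f$ with $\lambda\|f\|\le1$,*
- *a starting point $x_1\in C$,*

*with the following property. Problem (1), with $M=0$ and with $S\times S$ in place of $S$, has a solution, but the sequence (2) does not converge strongly for any choice of $\gamma_n\in[\gamma_-,\gamma_+]$.*

*Proof.* First let $q=0$. Put $Q=F(S)$ and $V=I-T\times T$, so that $V^{-1}(0)=Q\times Q$. We shall construct $A$ and $B=\lambda f$ with
$$\gamma_+\|A\|\le1,\qquad\gamma_+\|A\|^2\le\tfrac12,\qquad0\le B\le I.\tag{13}$$

**Step 1: Two estimates.** The iteration is $x_{n+1}=U_nx_n$, where $U_n=(I-B)(I-\gamma_nA^*VA)$ is nonexpansive and fixes $0$. Put
$$\Phi(x)=\|Bx\|+\|VAx\|.$$
If $x'=x-\gamma_nA^*VAx$, then (13) and Lemma 2.1 give
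$$\|x\|^2-\|U_nx\|^2\ge\tfrac12\gamma_-\|VAx\|^2+\|Bx'\|^2,\qquad\Phi(x)\le\|Bx'\|+2\|VAx\|.$$
Also $\|U_nw-w\|\le\Phi(w)$. Hence, if $\|x_1\|\le1$ and $\|w\|\le1$,
$$\sum_n\Phi(x_n)^2\le c:=1+8/\gamma_-,\qquad\|x_{n+1}-w\|^2\le\|x_n-w\|^2+4\Phi(w).\tag{14}$$

**Step 2: The operators.** For $s\ge1$, let $G_s$, with basis $w_j^s$, be given by Lemma 3.3 for $N_s=2^{s+8}$. Embed these spaces in a Hilbert space $H_1$ so that
$$w_0^s=\phi_s,\qquad w_{N_s}^s=\phi_{s+1},\qquad G_s=\mathbb R\phi_s\oplus\mathbb R\phi_{s+1}\oplus G_s',$$
where the unit vectors $\phi_s$ and the spaces $G_s'$ are all mutually orthogonal. Put $X_s=G_1+\dots+G_s$.

List the vectors $w_i^s$, $0\le i<N_s$, in lexicographic order of $(s,i)$ as $v_1,v_2,\dots$. If $v_k=w_i^s$, put $\varepsilon_k=11/N_s^2$, and let $R_k$ be the orthogonal projection onto
$$X_s\ominus\operatorname{span}\{w_i^s,\dots,w_{N_s}^s\}.$$
Note that $\sum\varepsilon_k=11/256$.

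The maps $L_s$ of Lemma 3.3 and numbers $\beta_k>0$ will be chosen recursively. For $v_k=w_i^s$, set
$$A_s=\Big(\sum_{t\le s,\ t\text{ odd}}L_tP_{G_t},\ \sum_{t\le s,\ t\text{ even}}L_tP_{G_t}\Big),\qquad B_k=\sum_{l\le k}\beta_lR_l,$$
$$\Phi_k(x)=\|B_kx\|+\|VA_sx\|.$$

We have $R_lv_k=0$ for $l\le k$. One component of $A_sv_k$ is $L_sv_k$. The other is $\langle v_k,\phi_s\rangle L_{s-1}\phi_s$, or $0$ if $s=1$. Both lie in $Q$, so
$$\Phi_k(v_k)=0.\tag{15}$$

Conversely, if $x\in X_s$ and $\Phi_k(x)=0$, then $x\in\operatorname{span}\{w_j^s:j\ge i\}$ and $L_sx\in Q$. Both $\Phi_k(x)$ and $\langle v_k-v_{k+1},x\rangle$ depend only on the projection of $x$ onto the finite-dimensional space $X_s$. By (12) and compactness, there is $\eta_k>0$ such that
$$\|x\|\le1,\ \ \Phi_k(x)\le2\eta_k\quad\Longrightarrow\quad\langle v_k-v_{k+1},x\rangle\le2\varepsilon_k.\tag{16}$$
Choose an integer $m_k\ge c/\eta_k^2$.

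The numbers $\eta_k$ and $m_k$ depend only on $L_1,\dots,L_s$ and $\beta_1,\dots,\beta_k$. We can therefore choose the later $\|L_t\|$ and $\beta_l$ so small that $A_s\to A$ and $B_k\to B$ in norm, (13) holds, and
$$\sup_{\|x\|\le1}|\Phi(x)-\Phi_k(x)|\le\|B-B_k\|+2\|A-A_s\|\le\min\Big\{\eta_k,\frac{\varepsilon_k}{4m_k}\Big\}\tag{17}$$
for every $k$. Indeed, dividing each tolerance geometrically among the later terms imposes only finitely many positive upper bounds on each term. The operators $A$ and $B$ are compact, being norm limits of operators of finite rank.

**Step 3: The orbit.** Let $x_1=v_1$ and $n_0=1$. By (14), we can choose successively $n_k\in(n_{k-1},n_{k-1}+m_k]$ with $\Phi(x_{n_k})\le\eta_k$. From (14), (15) and (17),
$$\|x_{n_k}-v_k\|^2\le\|x_{n_{k-1}}-v_k\|^2+\varepsilon_k.$$
From (16) and (17),
$$\|x_{n_k}-v_{k+1}\|^2-\|x_{n_k}-v_k\|^2=2\langle v_k-v_{k+1},x_{n_k}\rangle\le4\varepsilon_k.$$
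Hence $\|x_{n_k}-v_{k+1}\|^2\le5\sum_l\varepsilon_l<\frac14$ for all $k$. The sequence $\{v_k\}$ contains the orthonormal sequence $\{\phi_s\}$, so $\{x_n\}$ is not Cauchy.

Finally, let $q\ne0$. Apply the construction to $y\mapsto S(y+q)-q$, obtaining $H,A,B$. Put
$$H_1=H\times\mathbb R,\quad C=H\times\{t_0\},\quad\tilde A(x,t)=Ax+\frac t{t_0}(q,q),\quad f(x,t)=(Bx/\lambda,0).$$
For large $t_0$ we have $\gamma_+\|\tilde A\|^2<1$. The point $(0,t_0)$ is a solution, and on $C$ the iteration (2) coincides with the one constructed above. □

Finitely many constraints $A_ix\in Q_i$ form a single constraint in the product of the $Q_i$. It is therefore natural to combine the two theorems for classes that are closed under products.

**Theorem 3.5.** *Let $\mathcal Q$ be a class of nonempty closed convex subsets of Hilbert spaces that is closed under finite Cartesian products. The following are equivalent.*

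*(i) Algorithm (2) converges strongly whenever $S$ is regular, $F(S)\in\mathcal Q$, $C$ is a closed affine subspace, and there is $x^*\in\Gamma$ such that $f$ is balanced at $(x^*,fx^*)$ and $M$ is balanced at $(x^*,-fx^*)$.*

*(ii) Algorithm (2) converges strongly whenever $\Gamma\neq\emptyset$, $S=P_Q$ with $Q\in\mathcal Q$, $C$ is a closed affine subspace, $M=0$, $A$ is compact, and $f$ is a compact, self-adjoint, positive semidefinite linear operator.*

*(iii) No member of $\mathcal Q$ has a ramp at any of its points.*

*Proof.* Remark 1.3 shows that (i) implies (ii). Since $P_Q\times P_Q=P_{Q\times Q}$, Theorem 3.4 shows that (ii) implies (iii).

Assume (iii), and take data as in (i), translated so that $x^*=0$. Suppose that $C\times H_1\times F(S)$ has a ramp at $0$, and apply Lemma 2.2 with $\delta=\frac12$. Each $a_i$ is nonnegative on the ball of radius $R$ in the subspace $C\times H_1\times\{0\}$. Its linear part therefore has absolute value at most $\frac12$ on that ball. Deleting the first two components of the $y_j$ now gives a ramp of $F(S)$, contrary to (iii). Hence Theorem 3.2 applies with $D=H_1$. □

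**Remark 3.6.** The criterion concerns all operators $A$ at once. For a particular $A$, compactness or a constraint qualification may give strong convergence in spite of a ramp. Also, Theorem 3.4 uses two copies of the set, and we do not claim that one copy always suffices.

## 4. Application to Split Convex Minimization Problems

We first decide the ramp condition for two families of sets.

**Proposition 4.1.** *(i) A closed convex cone $K$ has a ramp at $0$ if $\operatorname{span}K/(K\cap-K)$ is infinite-dimensional.*

*(ii) For $p\in\{1,\infty\}$, the set $\{y\in L^2(0,1):\|y\|_p\le1\}$ has a ramp at some point.*

*Proof.* By Lemma 2.4, it is enough to find nonsingular matrices $(b_i(w_j))$ of arbitrarily large order, where the $w_j$ lie in the set and the continuous affine functions $b_i$ are nonnegative on it and vanish at $q$. Moving the $w_j$ towards $q$ only rescales the columns, so no bound on the $w_j$ is needed.

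(i) The functionals in the dual cone all vanish at $y$ exactly when $y\in K\cap-K$. Hence their pairing with $K$ has infinite rank.

(ii) Let $E_1,\dots,E_n\subset(\frac12,1)$ be disjoint intervals, with $n\ge2$. For $p=\infty$, take $q=1$, $b_i(y)=\int_{E_i}(1-y)$ and $w_j=1-\mathbf 1_{E_j}$. The matrix is diagonal with positive diagonal entries. For $p=1$, take
$$q=2\cdot\mathbf 1_{(0,1/2)},\qquad b_i(y)=1-\int_0^{1/2}y-\int_{E_i}y,\qquad w_j=\frac{\mathbf 1_{E_j}}{|E_j|}.$$
The matrix is $(1-\delta_{ij})$, which is nonsingular. □

By Theorem 3.4, the failure of strong convergence thus does not depend on a specially constructed cone as in [14]. Two copies of any infinite-dimensional pointed closed convex cone suffice.

Call a closed convex set *round* if it is a translate of a set $Q=\{y\in V:h(y)\le0\}$ of the following kind. Here $V$ is a linear subspace, not necessarily closed, and $h:V\to\mathbb R$ is convex and takes a negative value. Moreover, for each $q\in Q$ there are a linear functional $h'(q)$ on $V$ and constants $\kappa>0$, $\sigma>1$ such that the remainder $D(y)=h(q+y)-h(q)-h'(q)y$ satisfies
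$$0\le D(ty)\le\kappa|t|^\sigma D(y)\qquad(y\in V,\ |t|\le1).\tag{18}$$

Closed affine subspaces and closed half-spaces are round, with $D=0$. For $1<p<\infty$, the $L^p$-balls of positive radius in $L^2(0,1)$ are also round. To see this, take $V=L^2\cap L^p$, and let $h$ be $\|\cdot\|_p^p$ minus a positive constant. The scalar remainder
$$|c+s|^p-|c|^p-p|c|^{p-1}\operatorname{sgn}(c)s$$
is comparable to $s^2(|c|+|s|)^{p-2}$, with constants depending only on $p$. Integration gives (18) with $\sigma=\min\{p,2\}$.

**Proposition 4.2.** *A finite product of round sets has no ramp at any point.*

*Proof.* Consider first one round set $Q$, translated so that the point in question is $0$. Write $h=D-\tau$, where $\tau$ is affine. Then $0\le D\le\tau$ on $Q$.

Let $a$ be a slack function. The function $h$ takes negative values arbitrarily near $0$. The Lagrange multiplier theorem under Slater's condition therefore gives $\Lambda\ge0$ with $a+\Lambda h\ge0$ on $\{y\in V:\|y\|\le R\}$. Thus the affine function $g=a-\Lambda\tau$ satisfies $g\ge-\Lambda D$ there, and $0\le g(0)\le a(0)$. Evaluating at $\pm ty$ and using (18), we obtain
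$$|a(y)-\Lambda\tau(y)|\le\frac{2a(0)}t+\kappa t^{\sigma-1}\Lambda\tau(y)\qquad(y\in Q_R,\ 0<t\le1).\tag{19}$$

Now suppose that a product $Q^1\times\dots\times Q^r$ of round sets has a ramp at $0$. Fix $N$ and apply Lemma 2.2 with $\delta\to0$. Each $a_i$ is nonnegative on the product of the sets $Q^l_{R/\sqrt r}$, and this product contains the $y_j$ when $\delta$ is small. By distributing the constant term, write $a_i=\sum_la_i^l$, where $a_i^l$ is a slack function of the $l$th factor. Then $a_i^l(0)\le\delta$. Along a subsequence,
$$a_i^l(y_j^l)\to m_{ij}^l\ge0,\qquad\sum_lm_{ij}^l=j-i\quad(i\le j).$$

Inequality (19) with $t=\sqrt\delta$ shows that also $\Lambda_i^l\tau^l(y_j^l)\to m_{ij}^l$. Consequently,
$$m_{ij}^lm_{jk}^l=m_{ik}^lm_{jj}^l=0\qquad(i<j<k).$$
Colour each pair $i<j$ with an index $l$ for which $m_{ij}^l>0$. For large $N$, Ramsey's theorem gives a monochromatic triangle, which contradicts the last identity. □

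Let $K$ be a bounded linear operator from $H_1$ into a Hilbert space, and let $d$ lie in that space. For $i=1,\dots,r$, let $A_i:H_1\to L^2(0,1)$ be bounded and linear, $d_i\in L^2(0,1)$ and $\delta_i>0$. Consider the split convex minimization problem
$$\text{find }x^*\in\operatorname*{argmin}_{x\in H_1}\tfrac12\|Kx-d\|^2\ \text{ with }\ \|A_ix^*-d_i\|_p\le\delta_i\quad(i=1,\dots,r).\tag{20}$$
Put $Q_i=\{y\in L^2(0,1):\|y-d_i\|_p\le\delta_i\}$ and $A=(A_1,\dots,A_r)$. Algorithm (2) becomes
$$\begin{cases}y_n=x_n-\gamma_n\sum_{i=1}^rA_i^*(I-P_{Q_i})A_ix_n,\\x_{n+1}=y_n-\lambda K^*(Ky_n-d),\quad n\ge1,\end{cases}\tag{21}$$
with $\gamma_n$ as before, $\lambda>0$ and $\lambda\|K\|^2<2$.

**Theorem 4.3.** *Let $1\le p\le\infty$. Algorithm (21) converges strongly to a solution for every solvable problem (20) and every starting point if and only if $1<p<\infty$. For $p=1$ and $p=\infty$, strong convergence can fail with $r=2$ and compact $K,A_1,A_2$.*

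*Proof.* Let $1<p<\infty$. By Proposition 4.2 and Remark 1.3, Theorem 3.2 applies with $C=D=H_1$, $M=0$, $f=K^*(K\cdot-d)$ and $T=S=P_{Q_1\times\dots\times Q_r}$.

Let $p\in\{1,\infty\}$, and let $q$ be the point found in Proposition 4.1. Take $d_1=d_2=-q$ and $\delta_1=\delta_2=1$. Then $Q_1=Q_2$ has a ramp at $0$. Apply Theorem 3.4 to $T=S=P_{Q_1}$, and put $K=f^{1/2}$ and $d=0$. □

The normal cone in Theorem 3.2 also allows the constraint to exclude every unconstrained minimizer.

**Corollary 4.4.** *Let $D\subset H_1$ be closed and convex, and suppose that $\|Kx-d\|$ attains its minimum over $D$ at a point where $D$ has no ramp. If $\lambda>0$ and $\lambda\|K\|^2<2$, then the projected Landweber iteration*
$$x_{n+1}=P_D\big(x_n-\lambda K^*(Kx_n-d)\big)$$
*converges strongly to a minimizer. In particular, this holds for every round set $D$ on which the minimum is attained.*

*Proof.* As in the proof of Theorem 3.5, factors equal to $H_1$ do not create a ramp. Apply Theorem 3.2 with $C=H_2=H_1$, $A=S=I$, $\gamma_n=\frac12$, $M=N_D$ and $f=K^*(K\cdot-d)$. □
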